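# The optimal exponent in the Rademacher bound for the error deviance of a class of sets

Claude

*Autonomous unpublished manuscript*

The error deviance of a class of functions depends on an unknown distribution. The Rademacher statistic can be computed from the sample and one sequence of random signs, and Koltchinskii [10] used it to bound the deviance. Hush and Scovel [8] extended the concentration theorem of Boucheron, Lugosi, and Massart [4] to both statistics. For the Rademacher statistic they found an exponent smaller than McDiarmid's [12] by a factor of 2.

Here we determine, for classes of sets, how far these results can be improved when the two statistics are taken together. For samples of size $n$ and $\sqrt n\ll t\ll n$, we show that the deviance exceeds twice the Rademacher statistic by $t$ with probability at most $\exp(-(2-o(1))t^2/n)$, uniformly over all distributions and all countable classes of sets. This is the exponent for a single set of measure $1/2$, and it is best possible. It is 72 times the exponent supplied by the theorem of Hush and Scovel, and 25 times that supplied by McDiarmid's theorem. We also find the optimal exponent when the variances of the indicators are bounded. Examples show that the first result fails when $t$ is proportional to $n$, and that the second fails for functions with three values.

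Let $X_1,\dots,X_n$ be independent with law $P$, and let $\sigma_1,\dots,\sigma_n$ be independent fair signs, independent of the sample. Unless stated otherwise, $F$ is a nonempty countable class of measurable functions with values in $\{0,1\}$. Write $Pf=\int f\,dP$ and
$$D=\sup_{f\in F}\Big|\sum_i (f(X_i)-Pf)\Big|,\qquad R=\sup_{f\in F}\Big|\sum_i\sigma_if(X_i)\Big|,\qquad v=\sup_{f\in F}\operatorname{Var}_P f .$$
Thus $D$ is the error deviance and $R$ is the Rademacher statistic, both unnormalized. The following result applies to each.

**Theorem 1 (Hush, Scovel)** *Let $Z\ge0$ be a function of $n$ independent variables. Suppose there are functions $Z_i$, not depending on the $i$-th variable, with $|Z-Z_i|\le1$ and $\sum(Z-Z_i)\le Z$. Put $h(u)=(1+u)\log(1+u)-u$. Then for $s>0$, with $s\le EZ+n$ for the lower sign,*
$$\mathbb P\big(\pm(Z-EZ)\ge s\big)\le\exp\Big(-\frac{EZ+n}{2}\,h\Big(\frac{\pm s}{EZ+n}\Big)\Big).$$

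Symmetrization gives $ED\le2ER$. Hence $D\ge2R+t$ implies $D-ED\ge t/3$ or $ER-R\ge t/3$, and for $t=o(n)$ Theorem 1 yields at best the exponent $(1+o(1))t^2/(36n)$. Changing one pair $(X_i,\sigma_i)$ changes $D-2R$ by at most 5, so McDiarmid's theorem yields $2t^2/(25n)$.

Bartlett, Boucheron, and Lugosi [2] obtain $2t^2/(9n)$ with the statistic averaged over the signs. The inequalities of Bousquet [5] and of Klein and Rio [9] take the variance into account. Applied to $D$ and $R$ separately, they give at best $(1+o(1))t^2/(18nv)$, and less when $ED$ is large compared with $nv$. Bartlett, Bousquet, and Mendelson [3, Theorem 2.1] recover the Gaussian term of a single function, but they average over the signs and need a coefficient larger than 2. Pellegrina [13] treats finitely many draws of the signs through self-bounding functions.

Our bound uses one draw and the coefficient 2, and its variance term is exactly $nv$. It does not come from concentration of $D$ about its mean. Indeed, let $P$ be uniform on $N$ points, and take all subsets of size at most $n$ of a fixed half of the space. As $N\to\infty$ we have $v\to0$, while the law of $D$ tends to a binomial law of variance $n/4$. Such fluctuations have to be cancelled by those of $R$.

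It is convenient to work with
$$D^+=\sup_f\sum_i(f(X_i)-Pf),\qquad M(\sigma)=\sup_f\sum_i\sigma_if(X_i),\qquad W=M(\sigma)+M(-\sigma).$$
Note that $W\le2R$ and that $W$ is an even function of $\sigma$. Following Lindeberg's replacement method, we exchange the terms of $D^+$ one at a time for terms carrying new, slightly biased signs, and occasionally delete a sample point. The evenness of $W$ then lets us compare the new signs with $\sigma$. Throughout, $K$ denotes an absolute constant whose value may change.

The comparison of signs comes first. It is a discrete analogue of Fathi's symmetrized transport inequality [7], which is dual to the functional Santaló inequality [1]. The proof uses the chain rule for entropy as Marton [11] does. The idea of reading the two measures in opposite orders is adapted from the time reversal argument of Courtade, Fathi, and Mikulincer [6]. Let $H$ denote relative entropy, and let $\pi_\theta$ be the law on $\{-1,1\}$ with $\pi_\theta(\pm1)=e^{\pm\theta}/(2\cosh\theta)$.

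**Lemma 1** *Let $\tau$ and $\sigma$ be independent random elements of $\{-1,1\}^m$ with strictly positive laws $\mu$ and $\nu$. Suppose that $-\sigma$ also has law $\nu$. For a real function $\phi$ on $\{-1,1\}^m$ put*
$$d_i=\tfrac12\big(\phi(\sigma_{<i},1,\tau_{>i})-\phi(\sigma_{<i},-1,\tau_{>i})\big).$$
*Then for every real $\theta$,*
$$E\phi(\tau)-E\phi(\sigma)\le H(\mu|\pi_\theta^m)+H(\nu|\pi_0^m)+\sum_{i=1}^m\log E\,\frac{\cosh(d_i+\theta)}{\cosh\theta}.$$

*Proof.* Let $\alpha_i=E[\tau_i|\tau_{>i}]$ and $\beta_i=E[\sigma_i|\sigma_{<i}]$. Replacing the coordinates of $\tau$ by those of $\sigma$, from left to right, gives
$$E\phi(\tau)-E\phi(\sigma)=\sum_iE[d_i(\tau_i-\sigma_i)]=\sum_iE[d_i(\alpha_i-\beta_i)].$$
Let $\tilde d_i$ be $d_i$ with $-\sigma$ in place of $\sigma$. This substitution preserves the joint law and changes the sign of $\beta_i$. Therefore
$$E[d_i(\alpha_i-\beta_i)]=E\Big[\alpha_i\frac{\tilde d_i+d_i}{2}+\beta_i\frac{\tilde d_i-d_i}{2}\Big].\tag{1}$$
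Let $k_\theta(\alpha)$ be the entropy, relative to $\pi_\theta$, of a sign with mean $\alpha$. The variational formula for entropy says that
$$\alpha y\le k_\theta(\alpha)+\log\frac{\cosh(y+\theta)}{\cosh\theta}.$$
Apply it with $\theta$ to the first term on the right of (1), and with $0$ to the second. Since $2\cosh y\cosh z=\cosh(y+z)+\cosh(y-z)$, the expression (1) is at most
$$Ek_\theta(\alpha_i)+Ek_0(\beta_i)+E\log\frac{\cosh(d_i+\theta)+\cosh(\tilde d_i+\theta)}{2\cosh\theta}.$$
Use Jensen's inequality in the last term, noting that $d_i$ and $\tilde d_i$ have the same law. By the chain rule, the first two terms sum over $i$ to $H(\mu|\pi_\theta^m)$ and $H(\nu|\pi_0^m)$. ∎

In the next three lemmas $F$ is finite, $0<\lambda\le1$, $0\le p\le1$, and
$$p-\epsilon\le Pf\le p\qquad\text{for all }f\in F.\tag{2}$$
We put $\eta=\lambda^3p(1-p)+\lambda^2\epsilon$. The signs $\sigma_i$ are again fair and independent. The signs $\tau_i$ are independent of each other and of everything else, with law $\pi_{-\lambda/2}$. Thus $\mathbb P(\tau_i=1)=1/(1+e^\lambda)$.

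**Lemma 2** *For a sample of size $m$,*
$$Ee^{\lambda(2M(\tau)-W)}\le\big(1+2p(\cosh\lambda-1)+K\eta\big)^m .$$

*Proof.* Call the left side $G$. Let $Q$ be the law of $(X,\tau,\sigma)$ with density $e^{\lambda(2M(\tau)-W)}/G$ with respect to the original law. Under $Q$, and given $X$, the vectors $\tau$ and $\sigma$ are independent, with laws $\mu_X$ and $\nu_X$, say. Since $W$ is even, $\nu_X$ is invariant under negation, and so $E_QW=2E_QM(\sigma)$.

Now $\log G$ equals $\lambda E_Q(2M(\tau)-W)$ minus the relative entropy of $Q$. Discarding the entropy of the $X$ marginal, we get
$$\log G\le E_Q\big[2\lambda M(\tau)-2\lambda M(\sigma)-H(\mu_X|\pi_{-\lambda/2}^m)-H(\nu_X|\pi_0^m)\big].$$
Apply Lemma 1 conditionally on $X$, with $\phi=2\lambda M$ and $\theta=-\lambda/2$. With Jensen's inequality this gives
$$\log G\le\sum_i\log E_Q\frac{\cosh(d_i-\lambda/2)}{\cosh(\lambda/2)}.\tag{3}$$

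Let $f_i$ be the first maximizer, in a fixed ordering of $F$, of
$$\sum_{j<i}\sigma_jf(X_j)+\sum_{j>i}\tau_jf(X_j).$$
Adding the term $f(X_i)$ raises the maximum by an amount in $[0,1]$. Subtracting it lowers the maximum by an amount in $[0,f_i(X_i)]$. Hence $0\le d_i\le\lambda(1+f_i(X_i))$. Because $\cosh(3\lambda/2)/\cosh(\lambda/2)=2\cosh\lambda-1$,
$$\frac{\cosh(d_i-\lambda/2)}{\cosh(\lambda/2)}\le1+2(\cosh\lambda-1)f_i(X_i).\tag{4}$$

Changing $X_i$ changes $2M(\tau)-W$ by at most 4. So under $Q$, given all the other variables, $X_i$ has a density with respect to $P$ whose values have ratios at most $e^{4\lambda}$. The function $f_i$ is determined by those other variables, and $Pf_i\le p$. It follows that
$$E_Qf_i(X_i)\le\frac{pe^{4\lambda}}{1-p+pe^{4\lambda}}\le p+p(1-p)(e^{4\lambda}-1).$$
Combining this with (3) and (4) proves the lemma. ∎

The next lemma is the replacement step. Its additive term will correspond to deleting the sample point.

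**Lemma 3** *Let $A,B,B'$ be real functions on $F$, each with maximum $0$. For $s=\pm1$ define*
$$a(x)=\max_f\big(A(f)+f(x)-Pf\big),\qquad a'(x,s)=\max_f\big(A(f)+2sf(x)\big),$$
$$b(x,s)=\max_f\big(B(f)+sf(x)\big)+\max_f\big(B'(f)-sf(x)\big).$$
*Then, with $r=p(1-e^{-\lambda})$,*
$$Ee^{\lambda(a(X_1)-b(X_1,\sigma_1))}\le e^{-\lambda p+K\eta}\Big(Ee^{\lambda(a'(X_1,\tau_1)-b(X_1,\sigma_1))}+r\Big).$$

*Proof.* Let $f_0,f_1,f_2$ maximize $A,B,B'$ respectively. Set
$$g(x)=\tfrac12a'(x,1),\qquad l(x)=-\tfrac12a'(x,-1),\qquad \gamma=\max_f\big(\tfrac12A(f)+p-Pf\big).$$
Then $0\le l\le f_0\le g\le1$ and $0\le\gamma\le\epsilon$. Since $l\le f-\frac12A(f)$ for every $f$, we also have $Pl\le p-\gamma$.

We bound $a$ in two ways. Splitting $A$ into halves gives $a+p-\gamma\le g$. Next, $A(f)+f(x)$ is at most $0$ if $f(x)=0$, and at most $2g(x)-1$ if $f(x)=1$. With $\Delta=\min(g,1-g)$, this gives $a+p-\gamma\le g-\Delta+\epsilon$. Averaging the two bounds with weights $1-\lambda$ and $\lambda$, we obtain
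$$a\le-p+\gamma+\lambda\epsilon+g-\lambda\Delta.\tag{5}$$

Define
$$V(x)=Ee^{\lambda a'(x,\tau_1)},\qquad \psi(y)=\frac{1-e^{-2\lambda y}}{1+e^{-\lambda}} .$$
A direct calculation gives the equalities in
$$V+\psi(l)=\frac{e^{2\lambda g}+e^\lambda}{1+e^\lambda}=e^{\lambda g}\,\frac{\cosh(\lambda(g-\frac12))}{\cosh(\lambda/2)}\ge e^{\lambda g-\lambda^2\Delta}.\tag{6}$$
The inequality holds because $|g-\frac12|=\frac12-\Delta$ and the slope of $\log\cosh$ on $[0,\lambda/2]$ is at most $\lambda/2$.

The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1-e^{-\lambda}$. Its derivative $\kappa=\psi'(1)$ satisfies $\lambda e^{-2\lambda}\le\kappa\le\psi(1)$. Use the tangent at 1 where $f_0=1$, and the fact that $l=0$ where $f_0=0$. This gives $\psi(l)\le(\psi(1)-\kappa)f_0+\kappa l$, and therefore
$$P\psi(l)\le(\psi(1)-\kappa)p+\kappa(p-\gamma)=r-\kappa\gamma .$$

Let $U(x)=Ee^{-\lambda b(x,\sigma_1)}$. From $b(x,s)\ge s(f_1(x)-f_2(x))$ we get
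$$U\le1+(\cosh\lambda-1)|f_1-f_2|.$$
By (2), $P|f_1-f_2|\le2\min(p,1-p+\epsilon)\le4p(1-p)+2\epsilon$. Since $0\le\psi(l)\le\lambda$, it follows that
$$P(\psi(l)U)\le r-\kappa\gamma+K\eta.\tag{7}$$

Put $T=P(VU)+r$, which is the quantity in parentheses in the statement. As $|a'-b|\le3$ and $0\le r\le\lambda$, we have $e^{-3\lambda}\le T\le e^{4\lambda}$. By (5), (6), (7) and the inequality $1+y\le e^y$,
$$P(e^{\lambda a}U)\le e^{-\lambda p+\lambda\gamma+\lambda^2\epsilon}\,(T-\kappa\gamma+K\eta)\le T\exp\big(-\lambda p+\gamma(\lambda-\kappa e^{-4\lambda})+K\eta\big).$$
Finally, $\gamma(\lambda-\kappa e^{-4\lambda})\le\epsilon\lambda(1-e^{-6\lambda})\le6\eta$. ∎

**Lemma 4** *Under (2),*
$$\log Ee^{\lambda(D^+-W)}\le n\big(\tfrac12\lambda^2p(1-p)+K\eta\big).$$

*Proof.* Write $W_k$ for $W$ computed from the first $k$ points, and define
$$G(j,m)=E\exp\lambda\Big(\max_f\Big[\sum_{i\le m}2\tau_if(X_i)+\sum_{m<i\le m+j}(f(X_i)-Pf)\Big]-W_{m+j}\Big).$$
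We must bound $G(n,0)$.

For $j\ge1$, condition on all variables whose index is not $m+1$. Let $A$ be the expression in square brackets with the term of index $m+1$ omitted. Let $B$ and $B'$ be $\pm\sum_{i\ne m+1}\sigma_if(X_i)$. Subtract from each of these three functions its maximum, apply Lemma 3, and integrate. The observations are identically distributed, so
$$G(j,m)\le e^{-\lambda p+K\eta}\big(G(j-1,m+1)+rG(j-1,m)\big).$$
Iterating, and then using Lemma 2,
$$G(n,0)\le e^{n(-\lambda p+K\eta)}\sum_{m=0}^n\binom nm r^{n-m}G(0,m)\le e^{n(-\lambda p+K\eta)}\big(1+r+2p(\cosh\lambda-1)+K\eta\big)^n .$$
The contributions of the deleted and the retained points add up to the Laplace transform of a single indicator:
$$1+r+2p(\cosh\lambda-1)=1-p+pe^\lambda .$$
The lemma now follows from Bennett's bound
$$\log(1-p+pe^\lambda)-\lambda p\le p(1-p)(e^\lambda-1-\lambda)$$
and the inequality $e^\lambda-1-\lambda\le\frac12\lambda^2+\lambda^3$. ∎

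**Theorem 2** *There is an absolute constant $K$ such that, for every $n$, every $P$, every countable class $F$ of $\{0,1\}$-valued functions and every $u\ge1$,*
$$\mathbb P\big(D>W+\sqrt{2nvu}+Ku\big)\le Ku\,e^{-u}.$$
*In particular the same bound holds with $2R$ in place of $W$.*

*Proof.* If $v=0$ then $D=0$ almost surely, so let $v>0$. Along an increasing sequence of finite subclasses exhausting $F$, both $D$ and $W$ converge pointwise. By Fatou's lemma it suffices to treat a finite class whose variances are at most $v$.

Put $\epsilon=v/u$ and $\lambda=\min\big(1,\sqrt{2u/(nv)}\big)$. Then $nv\lambda^2\le2u$ and $n\lambda^2\epsilon\le2$. The numbers $Pf$ lie in $[0,2v]\cup[1-2v,1]$, which is covered by at most $6u$ intervals of length $\epsilon$. Divide $F$ into subclasses accordingly. Each nonempty subclass satisfies (2) with $p$ equal to its largest value of $Pf$, so that $p(1-p)\le v$.

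The variable $D^+$ is the largest of the corresponding variables of the subclasses, and passing to a subclass can only decrease $W$. Summing the bounds of Lemma 4 therefore gives, for an absolute constant $K_1$,
$$Ee^{\lambda(D^+-W)}\le6u\exp(u+2K_1u\lambda+2K_1).\tag{8}$$
Let $t=\sqrt{2nvu}+(2K_1+2)u$. For either value of $\lambda$ we have $\lambda t\ge2u+2K_1u\lambda$. By Markov's inequality,
$$\mathbb P(D^+>W+t)\le6e^{2K_1}ue^{-u}.$$
Replacing each $f$ by $1-f$ changes neither $W$ nor $v$, and bounds the deviations in the other direction. Adding the two estimates completes the proof. ∎

The constant in front of $\sqrt{nvu}$ cannot be reduced, even for one fixed class.

**Theorem 3** *Fix $0<v_0\le1/4$, and let $t=t_n$ satisfy $t/\sqrt n\to\infty$ and $t/n\to0$. Then*
$$\sup_{P,F}\ \log\mathbb P(D\ge2R+t)=-(1+o(1))\frac{t^2}{2nv_0},$$
*where for each $n$ the supremum is over all distributions and all countable $\{0,1\}$-valued classes with $v\le v_0$. Every fixed such class with finite Vapnik–Chervonenkis dimension and $v=v_0$ attains this exponent.*

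*Proof.* Fix $0<\delta<1$ and take $u=(1-\delta)t^2/(2nv_0)$ in Theorem 2. Then $u\to\infty$ and $u=o(t)$, so $\sqrt{2nv_0u}+Ku<t$ for large $n$. Letting $\delta\to0$ gives the upper bound.

If $F$ has finite Vapnik–Chervonenkis dimension, there is a constant $c=c(F)$ with $E[R\,|\,X]\le c\sqrt n$ for every sample [14, Corollary 2.2.8 and Theorem 2.6.4]. Thus $\mathbb P(R\le2c\sqrt n\,|\,X)\ge\frac12$, and for each $f\in F$,
$$\mathbb P(D\ge2R+t)\ge\tfrac12\,\mathbb P\Big(\sum_i(f(X_i)-Pf)\ge t+4c\sqrt n\Big).$$
Recall the moderate deviation estimate for a binomial variable $B$ with parameters $m$ and fixed $q\in(0,1)$:
$$\log\mathbb P\big(\pm(B-mq)\ge s\big)\sim-\frac{s^2}{2mq(1-q)}\qquad\text{when }\sqrt m\ll s\ll m.\tag{9}$$
Apply it with $q=Pf$, and then let $q(1-q)$ approach $v_0$. ∎

The following examples show that the range of $t$ and the restriction to two values are both needed.

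**Theorem 4** *(a) For all large $n$ divisible by 30 there are a distribution and a finite class of sets such that, with $t=47n/60$,*
$$\mathbb P(D\ge2R+t)\ge e^{n/20}e^{-2t^2/n}.$$

*(b) Let $c>1/2$ and let $t=t_n$ be as in Theorem 3. There are $\delta\in(0,1)$, distributions $P_n$, and finite classes $F_n$ of functions with values in $\{0,\delta,1\}$, whose largest variances $v_n$ tend to a positive limit, such that for all large $n$*
$$\mathbb P(D\ge2R+t)\ge\exp\Big(-c\,\frac{t^2}{2nv_n}\Big).$$

*Proof.* (a) Let $n=30m$. Let $P$ be uniform on $100m$ points, and take the class of all subsets. Consider the event that

- $12m$ points are drawn exactly once with each sign,
- $m$ points are drawn exactly twice with each sign,
- $m$ points are drawn only once, with sign $+1$, and $m$ points only once, with sign $-1$.

On this event $R=m$. The set of points drawn has measure $0.15$, so $D\ge0.85n$. Hence $D-2R\ge23.5m=t$. The probability of the event is
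$$\frac{(100m)!}{(85m)!\,(12m)!\,(m!)^3}\cdot\frac{(30m)!}{4^m(200m)^{30m}}.$$
By Stirling's formula, its logarithm divided by $m$ tends to
$$100\log100-85\log85-12\log12-\log4+30\log0.15-30>-35.3 .$$
Since $2t^2/n>36.8m$ and $n/20=1.5m$, the claim follows.

(b) Fix $0<\delta<1/3$, and put
$$s=\frac{t+1}{2\delta(1-\delta)},\qquad L=\big\lfloor\exp\big(4(1-3\delta)^2s^2/n\big)\big\rfloor .$$
Let $X_i=(Y_i,Z_i)$ be uniform on $\{0,1\}^L\times\{1,\dots,n^2\}$. Let $F_n$ consist of the functions
$$f_{j,T}(y,z)=y^j\big(\delta+(1-\delta)1_T(z)\big),\qquad 1\le j\le L,\quad|T|\le n,$$
where $y^j$ is the $j$-th coordinate of $y$. Each differs from $\delta y^j$ on a set of measure at most $1/n$, so $v_n\to\delta^2/4$.

Define
$$\xi_j=\sum_{\sigma_i=1}Y_i^j-\frac n4,\qquad\zeta_j=\sum_{\sigma_i=-1}Y_i^j-\frac n4 .$$
Taking $T=\{Z_1,\dots,Z_n\}$ gives, for every $j$,
$$D\ge\tfrac12(1-\delta)n+\xi_j+\zeta_j-1 .$$
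From $\delta y^k\le f_{k,T}\le y^k$ we get
$$2R\le\tfrac12(1-\delta)n+2\max_k\max(\xi_k-\delta\zeta_k,\ \zeta_k-\delta\xi_k).$$

Let $E_j$ be the event that $\xi_j$ and $\zeta_j$ lie in $[s,(1+\delta^2)s]$, while $|\xi_k|,|\zeta_k|\le(1-2\delta)s$ for all $k\ne j$. These events are disjoint. On $E_j$ the maximum above is at most $(1-\delta+\delta^2)s$, and therefore
$$D-2R\ge2\delta(1-\delta)s-1=t .$$

Condition on signs with $|\sum\sigma_i|\le2\sqrt n$; this event has probability at least $3/4$. The variables $\xi_k,\zeta_k$ are then independent shifted binomials, with means $O(\sqrt n)$ and variances $(1+o(1))n/8$. By (9), the two conditions on $\xi_j,\zeta_j$ hold with probability $\exp(-(8+o(1))s^2/n)$. By (9) and the choice of $L$, the conditions for $k\ne j$ all hold with probability tending to 1. Summing over $j$,
$$\log\mathbb P(D\ge2R+t)\ge-\big(8-4(1-3\delta)^2+o(1)\big)\frac{s^2}{n}=-\Big(\frac{2-(1-3\delta)^2}{2(1-\delta)^2}+o(1)\Big)\frac{t^2}{2nv_n}.$$
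The fraction in parentheses tends to $1/2$ as $\delta\to0$, so it is less than $c$ for small $\delta$. ∎

## Applications

Let $F$ be the class of $0$–$1$ losses of a countable family of classifiers, so that $Pf$ is an error rate. Since $v\le1/4$, Theorem 2 says that with probability at least $1-Kue^{-u}$, every $f\in F$ satisfies
$$\Big|Pf-\frac1n\sum_if(X_i)\Big|\le\frac{2R}{n}+\sqrt{\frac{u}{2n}}+\frac{Ku}{n}.$$
The middle term is Hoeffding's term for one classifier chosen in advance. McDiarmid's theorem gives $2R/n+5\sqrt{u/(2n)}$ with probability $1-e^{-u}$. We have not optimized $K$, so the gain is asserted for $1\ll u\ll n$. By Jensen's inequality, (8) remains true when $W$ is averaged over several draws of the signs or over all of them. Theorem 2 therefore holds for these averages too.

The coefficient 2 cannot be lowered. For all subsets of $n^2$ equally likely points, $D\ge n-1$, while $R\le\frac12(n+|\sum\sigma_i|)$. Nor can the absolute value in $R$ be removed. For one set of measure $1/2$, the variable $D^+-2M(\sigma)$ is a sum of independent centered terms of variance $9v$, so its exponent is smaller by a factor of 9.

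Lemma 1 also gives information about the Rademacher statistic alone, for any countable class of functions bounded by 1. Fix the sample, and take $\theta=0$, $\phi=\lambda R$, $\mu\propto e^{\lambda R}$ and $\nu\propto e^{-\lambda R}$. Since $R$ is even and $|d_i|\le|\lambda|$, we obtain
$$E[e^{\lambda R}\,|\,X]\ E[e^{-\lambda R}\,|\,X]\le(\cosh\lambda)^n\qquad\text{for all real }\lambda .$$
The martingale method bounds the same product by $(\cosh\lambda)^{2n}$. Our bound is an equality when $n$ is even, the sample consists of $n/2$ distinct points each occurring twice, and the class realizes all sign patterns on them.

For general $[0,1]$-valued classes, Theorem 4(b) rules out the exponent $t^2/(2nv)$. Its examples have small variance, and we leave open whether the distribution-free exponent $2t^2/n$ holds for such classes when $\sqrt n\ll t\ll n$.
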